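# Complete Time-Constrained Temporal Logic Control of Multi-Affine Systems with Nearly Minimal Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of a multi-affine system from a syntactically co-safe temporal logic formula over rectangles, under a deadline. Aydin Gol and Belta gave a sound method based on multi-affine feedbacks that switch at facets. We show that such controllers, with additional finite memory and no clock, are also complete up to an arbitrarily small margin. Fix a formula, a horizon, and a disturbance-free system in $\mathbb R^N$ whose inputs range over a polytope and act nontrivially. We construct one correct controller that, for every deadline $T$ within the horizon, covers all states from which some measurable input satisfies the formula with spatial margin $\varepsilon$ by time $T-\varepsilon$. It has $O(\varepsilon^{-N}\log^N(1/\varepsilon))$ rectangles and modes, and $O(\varepsilon^{-N})$ if the system has no controlled equilibrium. Order $\varepsilon^{-N}$ can be necessary for a controller that serves all these deadlines. Memory beyond the automaton of the formula can be necessary as well.

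## 1. Introduction

Temporal logic describes control tasks that combine reachability, avoidance and sequencing. Controllers for such tasks are usually computed on a finite abstraction of the dynamics. The result is correct by construction, but a failure of the computation need not mean that the task is infeasible, and an abstraction accurate enough to settle this may be very large.

We are concerned with systems that have a multi-affine drift, a constant input matrix and polyhedral input constraints. Belta and Habets (2006) and Habets et al. (2006) designed feedbacks that drive such a system out of a rectangle through prescribed facets, and Sun et al. (2012) relaxed the conditions for doing so. Aydin Gol and Belta (2012) added bounds on the exit times. Their main theorem states that the resulting strategy enforces a syntactically co-safe linear temporal logic (scLTL) formula within a deadline from a computed set $\mathbb X_0$. It gives no guarantee on the extent of $\mathbb X_0$, which is enlarged by a heuristic refinement.

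In this paper, we strengthen that theorem by adding completeness and a nearly optimal size bound. We assume a bounded input set that acts nontrivially, a bounded horizon and no disturbances. Our controller still switches among multi-affine feedbacks only at facets of rectangles. For all deadlines $T$ within the horizon at once, its initial set contains every state from which *any* measurable input satisfies the formula with margin $\varepsilon$ by time $T-\varepsilon$ (Theorem 1). For fixed problem data, its size is $O(\varepsilon^{-N}\log^N(1/\varepsilon))$ (Theorem 2), and the exponent $N$ cannot be lowered for this guarantee (Proposition 2). The controller uses more memory than the automaton of the formula, which is unavoidable (Proposition 3).

The closest completeness result is due to Liu (2019, 2021). It concerns sampled-data controllers and is broader than ours in allowing Lipschitz dynamics, disturbances and infinite horizons. It obtains a tolerance of order $\varepsilon$ from cells of width of order $\varepsilon^2$, hence from order $\varepsilon^{-2N}$ cells. On a bounded horizon one could instead store a timed input sequence for each cell of width $\varepsilon$, which takes order $\varepsilon^{-N-1}$ entries. Both approaches require a clock.

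Mazo and Tabuada (2011) bound optimal times through abstractions. Leong and Prabhakar (2015) and Reissig and Rungger (2019) prove convergence of abstraction-based optimal control in discrete time. Ancona and Bressan (2007) construct nearly time-optimal feedbacks for stabilization, with switching surfaces that are not restricted to facets of rectangles. We know of no earlier completeness theorem for facet-switched control of this class of systems, and of no earlier size bound with exponent $N$ for this problem.

Several ingredients have precedents. Our planning graph is a standard Euler discretization on a lattice (Beyn and Rieger, 2007; Liu, 2019). Merging controlled trajectories into a tree appears in Tedrake et al. (2010). Intercepting long paths by successively sparser sets of vertices is an idea from graph algorithms (Ullman and Yannakakis, 1991; Thorup and Zwick, 2005).

Sec. 2 fixes notation and Sec. 3 states the problem. Sec. 4 gives facet controllers with exact exit times. The strategy is built in Sec. 5 and its size is bounded in Sec. 6. Sec. 7 treats two examples, and Sec. 8 concludes.

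## 2. Preliminaries

### 2.1 Rectangles and multi-affine functions

We write $|\cdot|$ for the maximum norm and $D(y,r)=\{x:|x-y|\le r\}$. A *rectangle* is a product of nondegenerate compact intervals. Rectangles in a *partition* have disjoint interiors, and a *grid* is a product of partitions of intervals. A function is *multi-affine* if it is affine in each variable separately.

**Lemma 1.** If $g\not\equiv0$ is a real multi-affine function on a rectangle $\mathbb X\subset\mathbb R^N$, then $\int_{\mathbb X}(|g|+\varepsilon)^{-1}dx=O(\log^N(1/\varepsilon))$ as $\varepsilon\to0$.

**Proof:** First let $g$ be affine on an interval of length $\ell$, and let $A$ be the larger of the values of $|g|$ at the endpoints. If $A\le\varepsilon$, or if $|g|\ge A/2$ throughout, the integral is at most $2\ell/(A+\varepsilon)$. Otherwise the slope has modulus at least $A/(2\ell)$, and the integral is at most $8\ell\ln(1+A/\varepsilon)/(A+\varepsilon)$.

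In general, the restriction $g'$ of $g$ to one of the two facets normal to the last axis is not identically zero. Integration in $x_N$ therefore gives $O(\log(1/\varepsilon))/(|g'|+\varepsilon)$. Induction on $N$ ends with a nonzero constant. ∎

### 2.2 Formulas, automata and margins

Let a rectangle $\mathbb X$ carry a fixed grid. Its elements $R$ are called *regions* and have labels $o(R)$ in a finite set $\Pi$. Let $\Phi$ be an scLTL formula over $\Pi$ without the "next" operator.

The finite words all of whose infinite extensions satisfy $\Phi$ form a regular language (Kupferman and Vardi, 2001). Let $\mathcal A=(S,\Pi,\delta,s_0,F)$ be its minimal complete deterministic automaton. Repeating a letter does not affect a formula without "next", so minimality gives
$$\delta(s,\pi\pi)=\delta(s,\pi).\tag{1}$$

A continuous curve $\zeta:[0,t]\to\mathbb X$ *has the word* $o(R_1)\cdots o(R_\ell)$ if there are times $0=t_0<\dots<t_\ell=t$ with $\zeta([t_{i-1},t_i])\subseteq R_i$. It *satisfies* $\Phi$ if it has a word and $\mathcal A$ accepts all its words. The following notion is a version of the robustness degree of Fainekos and Pappas (2009).

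**Definition 1.** A curve on $[0,t]$, $t>0$, has *margin* $\varepsilon$ if every continuous curve within uniform distance $\varepsilon$ of it stays in $\mathbb X$ and has only accepted words.

## 3. Problem formulation

Consider the system
$$\dot x=h(x)+Bu,\qquad x\in\mathbb X\subset\mathbb R^N,\quad u\in U.\tag{2}$$
Throughout, $h$ is multi-affine, $U$ is a compact convex polytope, and $BU$ contains more than one point. A horizon $\bar T>0$ is fixed. For $T\le\bar T$, let $W_\varepsilon(T)$ be the set of initial states of trajectories of (2), under measurable inputs, that have margin $\varepsilon$ and duration at most $T-\varepsilon$.

**Definition 2.** A *facet strategy* consists of a rectangular partition $Q$ refining the regions and a finite set of *modes*. Each mode has a multi-affine feedback and an exit set made of facets of rectangles in $Q$. The feedback is applied until the state reaches the exit set. The mode and the facet then determine the next mode, or the strategy stops. Some rectangles $q$ are assigned an initial mode and a finite cost $J(q)$, and the others have $J(q)=\infty$.

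The strategy is *correct* if every closed-loop trajectory from a rectangle $q$ of finite cost stops by time $J(q)$, satisfies $\Phi$, and uses each feedback only in rectangles on which it takes values in $U$. Its *size* is the number of rectangles plus the number of modes.

A correct strategy enforces $\Phi$ in time less than $T$ from
$$\mathbb X_0(T)=\bigcup\{q\in Q:J(q)<T\}.$$
This is the conclusion of Theorem 2 of Aydin Gol and Belta (2012), where the modes are pairs in $Q\times S$. We ask for more.

**Problem 1.** Given $\varepsilon>0$, find a correct facet strategy of small size such that $W_\varepsilon(T)\subseteq\mathbb X_0(T)$ for all $T\le\bar T$.

The size will depend on where the system is slow. Write $BU=\{w:n_l^\top w\le\nu_l\text{ for all }l\}$, using finitely many inequalities with $\|n_l\|_1=1$. The set of velocities at $x$ is
$$P(x)=h(x)+BU=\{v:n_l^\top v\le g_l(x)\text{ for all }l\},\qquad g_l=\nu_l+n_l^\top h.$$
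Not all $g_l$ vanish identically, since otherwise $P(x)$ would be a bounded cone and hence a point. Define
$$G=\min_{l:\,g_l\not\equiv0}g_l,\qquad \varphi=|G|,\qquad I(\varepsilon)=\int_{\mathbb X}\frac{dx}{\varphi(x)+\varepsilon}.\tag{3}$$

Our solution has three steps. We use feedback to give one coordinate an exactly constant speed, so that facets measure time. We then compute shortest satisfying paths on a fine lattice. Finally, we keep only a sparse collection of pieces of these paths and join them so that the errors at the junctions have a sum of order $\varepsilon$.

Constants, including those in $O(\cdot)$, may depend on the system, the regions, $\Phi$ and $\bar T$, but not on $\varepsilon$.

## 4. Facet Reachability with Exact Times

Let $L\ge1$ be a Lipschitz constant of $h$ on $\mathbb X^+=\mathbb X+D(0,1)$. It is also one for $g_l$, $G$ and $\varphi$. Choose $M$ with $M\ge1+|h(x)+Bu|$ on $\mathbb X^+\times U$ and $M\ge\varphi$ on $\mathbb X$. After renumbering the coordinates, there are $u^\pm\in U$ with $(Bu^+-Bu^-)_1=2\beta>0$. Set
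$$z_0=\min\{1,\beta/(3L)\},\qquad\Lambda_0=L+6LM/\beta,\qquad\Lambda=2\Lambda_0M.$$

The first result is a partial feedback linearization that remains admissible when the nominal input is saturated.

**Proposition 1.** Let $y\in\mathbb X$, $u\in U$ and $0<z\le z_0$. There are $a\ne0$ and a multi-affine $k:D(y,z)\to U$ such that, on $D(y,z)$,
$$(h(x)+Bk(x))_1=a,\qquad|h(x)+Bk(x)-h(y)-Bu|\le\Lambda_0z.$$

**Proof:** Choose $u^*\in\{u^+,u^-\}$ such that $b=(B(u^*-u))_1$ has $|b|\ge\beta$. Choose $c\in\{Lz,2Lz\}$ such that $a=(h(y)+Bu)_1+c\operatorname{sgn}b$ is nonzero. Put
$$\lambda(x)=\frac{a-(h(x)+Bu)_1}{b},\qquad k(x)=u+\lambda(x)(u^*-u).$$
Then $k$ is multi-affine and the first identity holds. Since $|h_1(x)-h_1(y)|\le Lz$, we have $0\le\lambda(x)\le3Lz/\beta\le1$, so $k(x)\in U$. The second claim follows from $|B(u^*-u)|\le2M$. ∎

The *defect* of a Lipschitz curve $\gamma:[0,t]\to\mathbb X$ is $\int_0^t\operatorname{dist}(\dot\gamma,P(\gamma))\,ds$.

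**Corollary 1.** Let $\gamma:[0,t]\to\mathbb X$, $t>0$, be $M$-Lipschitz with defect at most $d$. For an integer $\mu\ge1$ and $r>0$, put $\tau=t/\mu$ and
$$r'=e^{\Lambda t}(r+d+\Lambda t^2/\mu).\tag{4}$$
Assume $2r'+M\tau\le z_0$. For each $c$ there is a chain of $\mu$ multi-affine feedbacks, each applied until a plane $x_1=\text{const}$ is reached, with the following properties for all initial states in $D(\gamma(0),r)\cap\{x_1=c\}$:

1. Each feedback acts for exactly the time $\tau$, and takes values in $U$ at all points within distance $r$ of the current state.
2. The state stays within $r'$ of the piecewise linear interpolant of $\gamma$ at the times $i\tau$.

**Proof:** Write $\gamma_i=\gamma(i\tau)$ and let $d_i$ be the defect on $[i\tau,(i+1)\tau]$. The sets $P(x)$ are translates of one convex set. By Jensen's inequality, some $u_i\in U$ satisfies
$$|\gamma_{i+1}-\gamma_i-\tau(h(\gamma_i)+Bu_i)|\le d_i+LM\tau^2.$$
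Define $r_0=r$, $\hat z_i=2r_i+M\tau$ and
$$r_{i+1}=r_i+\Lambda_0\hat z_i\tau+d_i+LM\tau^2\le(1+\Lambda\tau)r_i+d_i+\Lambda\tau^2.$$
Then $r_i\le r'$ for $i\le\mu$. Apply Prop. 1 to $(\gamma_i,u_i,\hat z_i)$ to obtain $k_i$ and $a_i$. Let $c_0=c$ and $c_{i+1}=c_i+a_i\tau$.

Start in $D(\gamma_i,r_i)\cap\{x_1=c_i\}$ and apply $k_i$. For a time $\tau$ the state remains in $D(\gamma_i,r_i+M\tau)$, whose $r$-neighborhood lies in $D(\gamma_i,\hat z_i)$. It first reaches $x_1=c_{i+1}$ at time $\tau$. By Prop. 1 and the choice of $u_i$, its distance from the interpolant is at most $r_{i+1}$ throughout. Induction completes the proof. ∎

Between chains we move the first coordinate to a lattice value. We call this a *reset*.

**Lemma 2.** Let $y\in\mathbb X$, $\sigma>0$ and $i\in\mathbb Z$. There are a constant input and $c\in\sigma\mathbb Z$ such that every state with $x_1\in[i\sigma,(i+1)\sigma]$ and $|x-y|+4M\sigma/\beta\le z_0$ reaches $x_1=c$ in a positive time of at most $4\sigma/\beta$. It moves by at most $4M\sigma/\beta$.

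**Proof:** One of $u^\pm$ gives $|\dot x_1|\ge\beta$ at $y$. On $D(y,z_0)$ it gives $|\dot x_1|\ge\beta/2$, with constant sign. According to this sign, take $c=(i+2)\sigma$ or $c=(i-1)\sigma$. ∎

## 5. Control Strategy

Let $\eta=4^{-p}$ and $\rho=C_0\eta$, where $p$ is the least integer with $3\rho\le\varepsilon$. The constant $C_0\ge2M$ is fixed in Sec. 5.3. The constants $C_1,\dots,C_4$ introduced before then do not depend on it. Put $K=1+2LM$ and $K_1=K+LM$. We take $\varepsilon$ small enough that $K\eta\le1$ and that every edge of every region is longer than $\varepsilon$.

### 5.1 The planning graph

Let $\Gamma=\{y\in\eta^2\mathbb Z^N:D(y,\rho)\subseteq\mathbb X\}$. A *step* is a pair $(y,y')\in\Gamma^2$ with
$$\operatorname{dist}\big((y'-y)/\eta,\,P(y)\big)\le K\eta.$$
A step has length at most $M\eta$. A *path* is a sequence of consecutive steps. The polygon through a path of $n$ steps, traversed in time $n\eta$, is $M$-Lipschitz and has defect at most $K_1\eta^2n$.

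Let $\Pi(y)$ be the set of labels of regions that meet $D(y,\rho)$. For $A\subseteq S$, define
$$\Delta(A,y)=\{\delta(s,w):s\in A,\ w\text{ a nonempty word over }\Pi(y)\}.$$
The planning graph has nodes $(y,A)$ and an edge $(y,A)\to(y',\Delta(A,y'))$ for each step $(y,y')$. A node is *accepting* if $A\subseteq F$. The *start node* of $y$ is $(y,\Delta(\{s_0\},y))$.

Let $\theta(y)$ be $\eta$ times the least number of edges from the start node of $y$ to an accepting node. Set $\theta(y)=\infty$ if no accepting node is reachable or if this value exceeds $\bar T$. When $\theta(y)$ is finite, fix a path that attains it and call it the *optimal path* of $y$.

**Lemma 3.** Let a trajectory $x(\cdot)$ of (2) have margin $\varepsilon$ and duration $t\le\bar T$. Let $y_0$ be $x(0)$ rounded down to $\eta^2\mathbb Z^N$. Then $y_0\in\Gamma$ and $\theta(y_0)\le t$.

**Proof:** For $0\le i\le n=\lfloor t/\eta\rfloor$, round $x(i\eta)$ down to $y_i$. The margin gives $y_i\in\Gamma$. The quotient $(y_{i+1}-y_i)/\eta$ is within $\eta$ of the mean velocity on $[i\eta,(i+1)\eta]$. That mean is within $L(M\eta+\eta^2)\le2LM\eta$ of $P(y_i)$. Hence the $y_i$ form a path.

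It remains to show that $\mathcal A$ accepts every $w=w_0\cdots w_n$ in which $w_i$ is a nonempty word over $\Pi(y_i)$. Write $w=o(R_1)\cdots o(R_\ell)$, where letter $j$ belongs to $w_{i(j)}$ and $R_j$ contains a point $\xi_j\in D(y_{i(j)},\rho)$. Choose times $0<t_1<\dots<t_\ell<t$ with $|t_j-i(j)\eta|<\eta/2$.

We have $|\xi_j-\xi_{j+1}|\le2\rho+M\eta\le\varepsilon$. In each coordinate, the intervals of $R_j$ and $R_{j+1}$ are therefore equal or adjacent. It follows that $R_j\cap R_{j+1}$ contains a point $\xi_j'$ lying coordinatewise between $\xi_j$ and $\xi_{j+1}$.

Let $\zeta$ be the polygon that visits $\xi_j$ at $t_j$ and $\xi_j'$ at $(t_j+t_{j+1})/2$, and is constant before $t_1$ and after $t_\ell$. It has the word $w$. At each time $s$ there is an $i$ with $|s-i\eta|\le2\eta$ and $|\zeta(s)-y_i|\le\rho+M\eta$. Thus $|\zeta(s)-x(s)|\le\rho+4M\eta\le\varepsilon$, and $w$ is accepted. ∎

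A *cell* is a cube $\eta(z+[0,1)^N)$ with $z\in\mathbb Z^N$. A cell that meets $\Gamma$ lies in $\mathbb X$. Its *weight* is the value of $1/(\varphi+\eta)$ at its center. Since $\varphi$ is $L$-Lipschitz, these weights sum to at most $(1+L)V$, where
$$V=\eta^{-N}I(\eta).\tag{5}$$
The weight of a path is the total weight of the *distinct* cells containing its points. The next lemma shows that a path of small weight can be traversed quickly, even if it lingers or revisits cells.

**Lemma 4.** There is a constant $C_1$ with the following property. For each path $y_0,\dots,y_n$ of weight $\Omega$ with $n\eta\le\bar T$, some $M$-Lipschitz curve in its convex hull joins $y_0$ to $y_n$, has duration at most $\min\{n\eta,C_1\eta\Omega\}$, and has defect at most $K_1\eta^2n$.

**Proof:** Put $\varphi_0=\varphi(y_0)$, $\ell=\max_i|y_i-y_0|$ and $d=\min\{\ell,\varphi_0/(2L)\}$. For each integer $0\le j\le d/(2M\eta)$, take the first point of the path at distance at least $2jM\eta$ from $y_0$. Its distance is less than $(2j+1)M\eta$, so these points lie in distinct cells. There are at least $(d+\eta)/(3M\eta)$ of them, and at the centers of their cells $\varphi+\eta\le3LM(\varphi_0+\eta)$. Hence
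$$\eta\Omega\ge\frac{d+\eta}{9LM^2(\varphi_0+\eta)}.\tag{6}$$

If $\varphi_0\le\eta$ or $\ell\ge\varphi_0/(2L)$, the right side is at least $1/(18L^2M^2)$. Then $n\eta\le\bar T\le C_1\eta\Omega$ for a suitable $C_1$, and the polygon through the path suffices.

Otherwise $d=\ell<\varphi_0/(2L)$ and $\varphi_0>\eta$. Put $t'=2(\ell+K\bar T\eta)/\varphi_0$. By (6), $t'\le C_1\eta\Omega$ for a suitable $C_1$. If $n\eta\le t'$, the polygon again suffices, so assume $n\eta>t'$. Choose $v_i\in P(y_i)$ within $K\eta$ of $(y_{i+1}-y_i)/\eta$, and let $w=\eta\sum_{i<n}v_i$. Then
$$|w-(y_n-y_0)|\le K\eta^2n,\qquad|w|\le t'\varphi_0/2.$$

Suppose $G(y_0)<0$. Then some $g_l$ is at most $-\varphi_0/2$ along the whole path. This gives $|w|\ge-n_l^\top w\ge n\eta\varphi_0/2>t'\varphi_0/2$, a contradiction.

Thus $G(y_0)>0$, and $G\ge\varphi_0/2$ on the convex hull of the path. There, $w/t'$ satisfies each inequality $n_l^\top v\le g_l(x)$ with $g_l\not\equiv0$. It also satisfies those with $g_l\equiv0$, because every $v_i$ does. So $w/t'\in P(x)$ on the hull. The segment from $y_0$ to $y_n$, traversed in time $t'$, therefore has defect at most $K\eta^2n$. Its speed is at most $\varphi_0/2\le M$. ∎

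### 5.2 Hubs and routes

Call a point $y\in\Gamma$ with finite $\theta(y)$ *inner* if $\theta(y)>0$ and its distance from the boundaries of the regions exceeds $2\rho$. Call the other points with finite $\theta$ *outer*.

Follow the optimal path of an inner point up to and including its first outer point. All these points lie in one region $R$, at distance more than $2\rho-M\eta$ from $\partial R$. By (1), the second component of each node is $\{\delta(s_0,o(R))\}$, so each node is a start node. Hence **$\theta$ decreases by exactly $\eta$ at each of these steps**. In particular, an outer point is eventually reached.

For $0\le j\le p$, set
$$\alpha=\frac1{N+3},\qquad\kappa_j=2^{\alpha\min\{j,\,p-j\}},\qquad\eta_j=\eta/\kappa_j.$$
Then
$$\eta_0=\eta_p=\eta,\qquad\eta_j\le2\eta_{j+1},\qquad\sum_{j=0}^p\eta_j\le\frac{2\eta}{1-2^{-\alpha}}.\tag{7}$$
A *$j$-cube* is a set $\eta_j(z+[0,1)^N)$ with $z\in\mathbb Z^N$. In each cube containing a point with finite $\theta$, fix one that minimizes $\theta$ and call it the *hub* of the cube. A cell has the same hub as a $0$-cube and as a $p$-cube.

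**Algorithm 1.** Let $H_0$ be the set of hubs of cells. For $j=0,\dots,p-1$:

1. For each $y\in H_j$, take the shortest initial part of its optimal path that ends at an outer point or has weight at least $2^{p+j}$. This is the *route* of $y$. It may have no steps.
2. If a route ends at an outer point, link it to the hub of that point's cell and declare this hub *terminal*.
3. While some $(j+1)$-cube contains points of at least eight unlinked routes, truncate each of them at such a point and link them to the hub of that cube.
4. Link each remaining route to the hub of the $(j+1)$-cube containing its last point.
5. Let $H_{j+1}$ be the set of hubs used in lines 3 and 4.

Finally, declare the hubs in $H_p$ terminal.

Members of $H_j$ have *level* $j$, and terminal hubs have level $p$. A point that occurs at several levels is treated separately at each. If a route of level $j$ ends at $y'$ and is linked to a hub $y''$ of level $j'$, then
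$$j'>j,\qquad|y''-y'|\le\eta_{j'},\qquad\theta(y'')\le\theta(y').\tag{8}$$

Consider a route of level $j$ with $n\ge1$ steps. Without its last point it has weight less than $2^{p+j}$. Apply Lemma 4 to that part and append the last step. This gives an $M$-Lipschitz curve $\gamma$ in the convex hull of the route, with the same endpoints, whose duration $t$ and defect $d$ satisfy
$$t\le\min\{n\eta,\;C_22^{j-p}\},\qquad d\le K_1\eta^2n,\qquad C_2=C_1+1.\tag{9}$$

### 5.3 Modes and rectangles

Put $C_3=1+4M/\beta+2\Lambda C_2^2$ and define
$$b_j=C_3\sum_{i\le j}\eta_i,\qquad E(y)=e^{(\Lambda+K_1)(\bar T-\theta(y))},\qquad r_j(y)=b_jE(y).$$
Note that $r_j(y)\ge\eta$. By (7), there is a constant $C_4$ with
$$(b_p+\Lambda\bar T\eta)\,e^{(\Lambda+K_1)\bar T}\le C_4\eta.\tag{10}$$
We now fix $C_0=C_4+2M$. We also take $\varepsilon$ small enough that
$$2\rho+MC_22^{-p}\le z_0.\tag{11}$$

A hub $y$ of level $j$ has one *entry set* $D(y,r_j(y))\cap\{x_1=c\}$ for each $c\in\eta_j\mathbb Z$ with $|c-y_1|\le r_j(y)$. The modes are as follows.

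- Each cell with a hub has an initial mode, which is a reset with $\sigma=\eta$.
- Each entry set of level $j<p$ has the chain of Cor. 1 for the curve in (9), with $\mu_j=\lceil4^j\kappa_j\rceil$ feedbacks. It is followed by a reset with $\sigma=\eta_{j'}$, where $j'$ is the level of the linked hub. The chain is omitted if the route has no steps.
- Each entry set of a terminal hub $y$ has the chain of Cor. 1 for the polygon through the whole optimal path of $y$, with one feedback per step. The strategy then stops. If $\theta(y)=0$, it stops on entry.

**Lemma 5.** An initial reset takes the closed cell into a single entry set of its hub, of level $0$. The modes of an entry set of level $j<p$ take it into a single entry set of the linked hub. During a chain the state is within $C_4\eta$ of the interpolant in Cor. 1, and during a reset it is within $C_4\eta$ of the hub being entered.

**Proof:** The first claim follows from Lemma 2 and $(1+4M/\beta)\eta\le b_0$.

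Consider a route of $n$ steps from $y\in H_j$ to $y'$, linked to $y''$ as in (8). We have $\theta(y)-\theta(y')=n\eta$. By (9), $t^2/\mu_j\le C_2^2\eta_j$ and $r_j(y)+d\le r_j(y)e^{K_1n\eta}$. So (4) gives
$$r'\le(b_j+\Lambda C_2^2\eta_j)E(y').$$
For $n=0$ this holds with $r'=r_j(y)$. At the end of the chain, $x_1$ has a value that depends only on the entry set, so one reset serves all trajectories. During this reset the distance from $y''$ is at most
$$r'+(1+4M/\beta)\eta_{j'}\le b_{j'}E(y'')=r_{j'}(y'').$$
Here we used $E(y'')\ge E(y')\ge1$, $\eta_j\le2\eta_{j+1}$ and $b_{j'}-b_j\ge C_3\max\{\eta_{j+1},\eta_{j'}\}$.

For a terminal chain, $t=\theta(y)$ and $t^2/\mu\le\bar T\eta$. The same calculation bounds $r'$ by the left side of (10).

All these radii are at most $C_4\eta\le\rho$, and each feedback of a chain acts for a time at most $C_22^{-p}$. By (11), the hypotheses of Cor. 1 and Lemma 2 hold. ∎

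Lemma 5 determines the successor of every reset. To define $Q$, begin with the full-dimensional intersections of closed cells with regions. Each mode ends on a plane $x_1=\text{const}$, inside a known cube of radius $\rho$. Cut along that plane every closed cell that meets this cube. The facets on the plane within these cells form the exit set of the mode. Since $x_1$ is strictly monotone in each mode, the exit set is first reached at the intended time.

If $q\in Q$ lies in the closure of a cell with hub $y$, give it the initial mode of that cell and set
$$J(q)=\theta(y)+\rho.$$

**Theorem 1.** Under the assumptions of Sec. 3, for all sufficiently small $\varepsilon>0$, this facet strategy is correct and
$$W_\varepsilon(T)\subseteq\mathbb X_0(T)\qquad\text{for every }T\le\bar T.$$

**Proof:** *Time.* Take a trajectory from a rectangle $q$ with initial hub $y$. Levels increase along links, so the trajectory reaches a terminal hub $y^*$ and eventually stops. Each chain lasts at most the decrease of $\theta$ along its route, the terminal chain lasts $\theta(y^*)$, and links do not increase $\theta$. The chains therefore take at most $\theta(y)$ in total. The resets take at most $(4/\beta)\sum_j\eta_j\le b_p\le\rho$. So the trajectory stops by time $J(q)$.

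*Admissibility.* Rectangles have diameter at most $\eta\le r_j(\cdot)$. By Cor. 1, each feedback takes values in $U$ on all rectangles in which it is used.

*Satisfaction.* We first show that all letters produced before the terminal chain belong to $\Pi(y^*)$. If $y$ is outer, then $y^*=y$, and until then the state stays in $D(y^*,\rho)$.

If $y$ is inner, let $R$ be its region. Every link in lines 3 and 4 starts at an inner point. Consequently all routes and hubs used by the trajectory, including $y^*$, lie in $R$ at distance more than $2\rho-2M\eta\ge\rho$ from $\partial R$. The points of $R$ at distance more than $\rho$ from $\partial R$ form a convex set, so this set also contains the curves (9) and their interpolants. By Lemma 5 the state stays in the interior of $R$, and $o(R)\in\Pi(y^*)$.

Let $y^*=y_0,\dots,y_n$ be the optimal path of $y^*$. While it follows the step from $y_{i-1}$ to $y_i$, the state is within $C_4\eta+M\eta\le\rho$ of $y_i$. In particular, the trajectory never leaves $\mathbb X$. It has a word because it is piecewise analytic.

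Take any of its words and refine the time subdivision at the switching times. This only repeats letters, and it produces a word $w_0\cdots w_n$ with each $w_i$ nonempty over $\Pi(y_i)$. The optimal path ends in an accepting node, so this word is accepted. By (1), so is the original word.

*Completeness.* Let $x\in W_\varepsilon(T)$. Rounding $x$ down to $\eta^2\mathbb Z^N$ does not change its cell. By Lemma 3, the hub of this cell has $\theta\le T-\varepsilon$. Thus $x$ lies in a rectangle with $J(q)\le T-\varepsilon+\rho<T$. ∎

## 6. Size of the Refinement

**Theorem 2.** The strategy of Theorem 1 has size $O(\varepsilon^{-N}I(\varepsilon))$. This is always $O(\varepsilon^{-N}\log^N(1/\varepsilon))$. It is $O(\varepsilon^{-N})$ if $0\notin P(x)$ for all $x\in\mathbb X$, or if $0$ is interior to $P(x)$ for all $x\in\mathbb X$.

**Proof:** *Hubs.* Since $\varphi$ is bounded, $\eta^{-N}=O(V)$, and so $|H_0|=O(V)$. Line 3 of Alg. 1 contributes at most $|H_j|/8$ hubs to $H_{j+1}$.

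After line 3, each $(j+1)$-cube meets at most seven unlinked routes. A cell meets at most $(3\kappa_{j+1})^N$ such cubes, and each unlinked route has weight at least $2^{p+j}$. Summing weights, line 4 contributes at most $7(3\kappa_{j+1})^N(1+L)V2^{-p-j}$ hubs. With $a_j=\kappa_j^N2^{-p-j}$, we obtain
$$|H_{j+1}|\le|H_j|/8+Ca_{j+1}V$$
for a constant $C$. Since $a_j\le4a_{j+1}$, induction gives
$$|H_j|\le8^{-j}|H_0|+2Ca_jV.\tag{12}$$

*Nonterminal modes.* A hub of level $j<p$ has $O(\kappa_j)$ entry sets, each with $O(4^j\kappa_j)$ modes. We have $\kappa_j^2\le2^{j/2}$ and $\kappa_j^{N+2}\le2^{(1-\alpha)(p-j)}$. By (12), level $j$ has
$$O\big(V(2^{-j}\kappa_j^2+2^{j-p}\kappa_j^{N+2})\big)=O\big(V(2^{-j/2}+2^{-\alpha(p-j)})\big)$$
modes. The sum over $j$ is $O(V)$. There are also $O(V)$ initial modes.

*Terminal modes.* By (12), $|H_p|=O(\eta V)$. Every other terminal hub either has $\theta=0$, and then needs no modes, or lies within $2\rho+\eta$ of the boundary of a region. There are $O(\eta^{1-N})=O(\eta V)$ hubs of the latter kind. A terminal hub has $O(1)$ entry sets, each with at most $\bar T/\eta$ modes. The total is again $O(V)$.

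*Rectangles.* There are $O(\eta^{-N})$ rectangles before the cuts. Each mode cuts $O(1)$ cells. All cuts are parallel and a cell meets at most $2^N$ regions, so each mode adds $O(1)$ rectangles.

The size is therefore $O(V)$. Since $\varepsilon/\eta$ is bounded and $I(\eta)\le(\varepsilon/\eta)I(\varepsilon)$, the first claim follows. The second follows from Lemma 1 and
$$\frac1{\varphi+\varepsilon}\le\sum_{l:\,g_l\not\equiv0}\frac1{|g_l|+\varepsilon}.$$
In the last two cases, $G$ is everywhere negative or everywhere positive on the compact set $\mathbb X$, so $I$ is bounded. ∎

**Proposition 2.** For every $N$ there is an instance with $0\notin P(x)$ on $\mathbb X$ in which, for small $\varepsilon$, every solution of Problem 1 has at least $c\varepsilon^{-N}$ rectangles, where $c>0$.

**Proof:** On $\mathbb X=[0,4]\times[0,1]^{N-1}$, take
$$\dot x_1=x_2+\dots+x_N+u,\qquad\dot x_i=0\quad(i\ge2),\qquad u\in[1,2].$$
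Let $\bar T=2$, and let $\Phi$ require a visit to $\{x_1\ge3\}$. On $Y=[1,2]\times[1/4,3/4]^{N-1}$, the least time to this set is
$$\tau(x)=\frac{3-x_1}{2+x_2+\dots+x_N}\le1.$$
Each partial derivative of $\tau$ is at most $-(N+1)^{-2}$ on $Y$. For $\varepsilon\le1/(N+3)$, applying $u=2$ for a time $\tau(x)+\varepsilon$ gives margin $\varepsilon$. Hence $x\in W_\varepsilon(\tau(x)+2\varepsilon)$.

Suppose $q\cap Y$ has positive volume, with lower corner $x$ and upper corner $x'$. Correctness gives $J(q)\ge\tau(x)$. Completeness at interior points approaching $x'$ gives $J(q)\le\tau(x')+2\varepsilon$. Every edge of $q\cap Y$ thus has length at most $2(N+1)^2\varepsilon$. Comparing volumes proves the claim. ∎

**Remark 1.** The planning graph has $O(\varepsilon^{-2N})$ nodes, and its edges are found by $O(\varepsilon^{-3N})$ linear programs of fixed size. The rest of the construction also takes polynomially many real operations in $1/\varepsilon$. The graph is then discarded, and each mode is described by $O(1)$ numbers. The saving is thus in the controller and its partition, not in the offline computation. The partition $Q$ is generally not a grid, and the constants can grow rapidly with $N$, $|S|$ and $\bar T$.

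## 7. Case Studies

The first example shows that refinement alone cannot give Theorem 1. On $\mathbb X=[0,40]\times[0,8]$, let
$$\dot x_1=u\in[1,3],\qquad\dot x_2=1.$$
The task is to avoid $O=[14,15]\times[4,5]$ and $O'=[39,40]\times[0,6]$ until the target $\{x_2\ge6\}$ is reached. Let $\bar T=7$ and $\Sigma=[1,13]\times\{1\}$.

**Proposition 3.** In this example:

1. $\Sigma\subseteq W_{1/4}(7)$.
2. For every proposition-preserving grid and every deadline, the initial set computed by Aydin Gol and Belta (2012) lies in the target.
3. On any finite rectangular partition, a controller that selects an admissible multi-affine feedback from the current rectangle and the state of $\mathcal A$ alone violates the task from some point of $\Sigma$.

**Proof:** (1) From $(a,1)$, apply $u=1$ if $a\le8$ and $u=3$ otherwise, for six time units. Consider a curve within $1/4$ of this trajectory. When its height is in $[4,5]$, it has $x_1\le12.5$ in the first case and $x_1\ge16$ in the second. It stays in $\mathbb X$, misses $O'$, and ends in the interior of the target.

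(2) That method requires a nonpositive outward velocity at the vertices of every facet that is not an exit facet. Since $\dot x_1\ge1$, the right facet is always an exit facet. From any rectangle below the target, the abstraction therefore has a run that moves right until it meets an obstacle, whatever inputs are chosen.

(3) Until height $4$, trajectories from $\Sigma$ meet neither obstacle nor target, so the state of $\mathcal A$ does not change. Both coordinates increase at rate at least one. Each axis-parallel line is therefore met at most once, and from a point $x$ a trajectory enters the unique rectangle containing $x+(0,\sigma)^2$ for small $\sigma$. Trajectories are thus unique.

A uniform limit of trajectories has the same monotonicity and solves the closed-loop equation away from finitely many times, so it is a trajectory. By the Arzelà–Ascoli theorem and uniqueness, the value of $x_1$ at height $4$ depends continuously on $a$. It is at most $10$ for $a=1$ and at least $16$ for $a=13$. For some $a$ it equals $14.5$, and that trajectory enters the interior of $O$. ∎

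The spurious runs in part 2 are a known weakness of rectangular abstractions (Maler and Batt, 2008). Part 3 uses an elementary case of well-posedness under transversal discontinuities (Bressan, 1988). In contrast, for small $\varepsilon$, Theorems 1 and 2 give a correct strategy of size $O(\varepsilon^{-2})$ that covers all of $W_\varepsilon(7)$, including $\Sigma$.

The second example is the system studied by Aydin Gol and Belta (2012):
$$\dot x_1=-x_1+x_1x_2+u,\qquad\dot x_2=-x_2+x_1x_2+u,$$
with $x\in[-2,2]^2$ and $|u|\le1$. Include $\pm(w_1-w_2)/2\le0$ among the inequalities describing $BU$. Then $G\le-|x_1-x_2|/2$, so $I(\varepsilon)=O(\log(1/\varepsilon))$. For every fixed choice of regions, formula and horizon, Problem 1 has a solution of size $O(\varepsilon^{-2}\log(1/\varepsilon))$.

## 8. Conclusion

For disturbance-free multi-affine systems with nontrivial polytopic inputs, multi-affine feedbacks switched at facets by a finite memory are sound and complete for time-bounded scLTL tasks, up to an arbitrarily small margin. One strategy of size $O(\varepsilon^{-N}\log^N(1/\varepsilon))$ serves all deadlines within a fixed horizon. For systems without controlled equilibria, the worst-case size is exactly of order $\varepsilon^{-N}$. We have not determined whether the logarithmic factor is needed in general, or whether a single fixed deadline admits a smaller exponent. Prop. 1 relies on exact cancellation of one component of the drift, so disturbances would require a further argument.
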